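\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,float}
\usepackage[ruled]{algorithm2e}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\CBR}{\mathrm{CBR}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{swap}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Online Omniprediction with Long-Term Constraints, without Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
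\maketitle

\begin{abstract}
In online omniprediction with long-term constraints, one forecaster serves many agents. Each wants low regret for its own utility while keeping its own constraints nearly satisfied over time. Bechavod, Lu and Roth showed that an efficient forecaster can give all of them $\tilde O(\sqrt T)$ swap regret with $O(1)$ cumulative constraint violation, and they extended this to overlapping subsequences. We give a short, self-contained proof. The forecaster places multiplicative bets on the agents' regret and predicts a random iterate of a perceptron. The total wealth of the bets barely grows in expectation, so one application of Markov's inequality bounds the realized regret of every agent on every subsequence. The proof needs no calibration, minimax theorem, variational inequality or martingale concentration theorem. It covers both of their benchmark classes, keeps polynomial running time, and gives slightly better bounds.
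\end{abstract}

\section{Introduction}

In the experts problem, a decision maker picks an action $a_t$ from a finite set $\cA$ on each of $T$ rounds, an adversary picks a state $y_t$, and the decision maker earns $u(a_t,y_t)$. Its swap regret against a benchmark class $\cB\subseteq\cA$,
\[
\max_{\phi:\cA\to\cB}\ \sum_{t=1}^T\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big),
\]
is what it could have gained by consistently replacing each of its actions with a member of $\cB$. Omniprediction \citep{GKRSW22} hands the learning over to a forecaster. The forecaster publishes one prediction $p_t$ of the state, and each agent in a set $\cN$ optimizes its own utility against that prediction.

\citet{BLR25a} added long-term constraints to this problem. Each agent also has costs $c_j(a,y)$ and must keep its cumulative constraint violation $\CCV=\max_j\sum_t c_j(a_t,y_t)$ small. Its benchmark class consists of the actions that are feasible on every round. The agent discards an action once that action is seen to be infeasible, and it best responds among the rest. For states in $[0,1]^d$ and linear $L$-Lipschitz utilities, their main theorem gives an efficient forecaster under which, with probability at least $1-\delta$, every agent has
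\[
\Reg\le O\Big(L|\cA|\sqrt{T\ln(d|\cA||\cN|T/\delta)}\Big)
\qquad\text{and}\qquad \CCV\le|\cA|.
\]
They extend it to a collection $\cS$ of subsequences, and to benchmark actions that are feasible only in expectation.

The violation bound is a count, and the difficulty lies in the regret bound. Their proof first reduces regret to decision calibration. It then calls the forecaster of \citet{NRRX23}, which rests on an experts bound adapted to the frequency of each event and on a minimax problem solved in every round. Finally it applies Azuma's inequality to pass from distributions over predictions to the sampled ones. We replace this chain with a direct argument.

\subsection{Our Results in More Detail}

For the same agents, Corollary~\ref{cor:main} gives, simultaneously on every $S\in\cS$,
\[
\Reg(S)\le 2L\sqrt{|\cA|\,|S|\,\ln\big(e|\cA|^2|\cN||\cS|T/\delta\big)}
\qquad\text{and}\qquad \CCV(S)\le|\cA||\cS|.
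\]
The case $\cS=\{[T]\}$ implies the main theorem above. The only facts we take for granted are Markov's inequality, the Cauchy--Schwarz inequality, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

\paragraph{Betting on Regret}
A bet says that some agent would have done better to play $b$ whenever it played $a$. Its wealth is updated multiplicatively by the regret that is actually realized, so large regret makes some bet exponentially rich. It is therefore enough to keep the expected total wealth small. There is no separate sampling error to control.

\paragraph{Making Predictions}
Utilities are linear, so one round multiplies the total wealth by $1+\ip{g(p)}{y}$ for some vector $g(p)$. Agents best respond, so $\ip{g(p)}{p}\le0$. These are the conditions for the classical analysis of the perceptron: if we repeatedly step from $p$ in the direction $g(p)$, then after $K$ steps we have moved only about $\sqrt K$ step lengths. The steps therefore nearly cancel, and a random point of the path is a safe prediction (Lemma~\ref{lem:perceptron}). The prediction error $y-p$ never enters the argument.

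\paragraph{Extensions}
Section~\ref{sec:expectation} treats the benchmark defined in expectation, using the same betting inequality. Our predictions need not be unbiased (Remark~\ref{rem:bias}). Appendix~\ref{app:affine} gives a small variant that also achieves decision calibration and allows affine utilities.

\subsection{Related Work}

\paragraph{Omniprediction and Downstream Regret}
\citet{KLST23} showed that calibration is unnecessary for downstream external regret. For swap regret, \citet{NRRX23}, \citet{RS24} and \citet{RDKOST26} control the bias of the predictions conditional on each best response. The last of these obtains a $\sqrt{|\cA|}$ dependence with high probability by adding Freedman's inequality, so we do not claim that rate as new.

The simplest earlier route we know is that of \citet{FP26}. They reduce regret to multicalibration, and multicalibration to a no-regret learner combined with a solver for expected variational inequalities. The solver can be the ellipsoid method or a second no-regret learner. To obtain the theorem this way, one chooses a learner whose regret adapts to each subsequence and then adds a concentration inequality for the sampled predictions. Our bets point in the same directions as their test functions. We pair these directions with $y$ in place of $y-p$, which removes the calibration step and reduces the variational inequality to Lemma~\ref{lem:perceptron}. A single wealth process then does the work of both the adaptive learner and the concentration inequality.

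\paragraph{Betting and the Perceptron}
Our contribution is this combination, and its ingredients are classical. Randomizing forecasts to keep a bettor from getting rich is the method of \citet{VS05}, who use the minimax theorem. \citet{CV10} apply such defensive forecasting, with a mixture of learning rates, to internal regret and time selection. Weights indexed by a swap and a subsequence appear in \citet{BM07}, and \citet{Oko26} uses a grid of scales to get square-root bias bounds. The product update and the calculation in Lemma~\ref{lem:wealth} come from the Prod algorithm of \citet{CMS07}. Lemma~\ref{lem:perceptron} is the argument of \citet{Nov62}, with a positive part as in regret matching$^+$ \citep{TBJB15}.

\paragraph{Learning with Long-Term Constraints}
\citet{MTY09} showed that one cannot in general compete with actions that are feasible only on average, which motivates the per-round benchmarks. The model, the elimination rules and the counting arguments for constraint violation below are due to \citet{BLR25a}. Their sequel \citep{BLR25b} gives stateless agents and logarithmic dependence on $|\cS|$ when the constraints are linear, again through \citet{NRRX23}. Here the constraints are arbitrary.

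\section{Model and Preliminaries}

Let $\cY=[0,1]^d$, let $\cA$ be a finite set of at least two actions, and fix $\delta\in(0,1)$. The forecaster knows a finite set $\cN$ of agents. An agent $(u,\bc)$ has a utility $u:\cA\times\cY\to[0,1]$ and constraints $c_1,\dots,c_J:\cA\times\cY\to[-1,1]$.

\begin{assumption}
Each $u(a,\cdot)$ is linear and $L$-Lipschitz in the $\ell_\infty$ norm, where $L>0$.
\end{assumption}

Thus $u(a,y)=\ip{v_a}{y}$ for a vector $v_a$ that depends on the agent. Evaluating at the basis vectors gives $v_a\ge0$, and comparing $y=(1,\dots,1)$ with $y=0$ gives $\|v_a\|_1\le L$. Hence
\begin{equation}\label{eq:size}
|\ip{v_b-v_a}{y}|\le L\quad\text{and}\quad\|v_b-v_a\|_2\le2L
\qquad\text{for all }a,b\in\cA,\ y\in\cY.
\end{equation}

Round $t\in[T]$ has three steps:
\begin{enumerate}
\item Knowing the history, the adversary picks a feature $x_t$ and a distribution $Y_t$ on $\cY$.
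\item The forecaster sees $x_t$ and draws a prediction $p_t\in\cY$. Each agent then plays an action $a_t$.
\item The outcome $y_t\sim Y_t$ is drawn, independently of the forecaster's draw, and revealed.
\end{enumerate}

Let $\cS$ be a finite collection of subsequences that cover $[T]$. Whether $t\in S$ may depend on $x_t$ and the history, so the length $|S|$ need not be known in advance. For each agent, define
\[
\Reg(u,\cB,S)=\max_{\phi:\cA\to\cB}\sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big),
\qquad
\CCV(S)=\max_{j\in[J]}\sum_{t\in S}c_j(a_t,y_t).
\]
Constant maps $\phi$ are allowed, so all our bounds also hold for external regret. The two benchmark classes are
\[
\cA_S^{\bc}=\{a: c_j(a,y_t)\le0\ \ \forall t\in S,\ j\in[J]\},
\qquad
\cA_S^{\E[\bc]}=\Big\{a:\E_{y\sim Y_t}[c_j(a,y)]\le0\ \ \forall t\in S,\ j\in[J]\Big\}.
\]
As in \citet{BLR25a}, an agent's guarantees are asserted when its benchmark classes are non-empty.

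\begin{definition}[Constrained Best Response]
For non-empty $U\subseteq\cA$, let $\CBR^u_U(p)$ maximize $u(a,p)$ over $a\in U$, with ties broken by any fixed rule. An agent \emph{constrained best responds} if $a_t=\CBR^u_{U_t}(p_t)$ on every round, where the candidate set $U_t$ is a function of $x_t$ and the history that the forecaster knows.
\end{definition}

\section{Elimination and Cumulative Constraint Violation Bounds}

The agents run Algorithm~3 of \citet{BLR25a}, which is their Algorithm~1 when $\cS=\{[T]\}$. We describe it in terms of pairs $(a,S)$.

\begin{algorithm}[H]
Declare every pair $(a,S)\in\cA\times\cS$ alive\;
\For{$t=1$ \KwTo $T$}{
Let $U_t=\{a:(a,S)\text{ is alive for some }S\ni t\}$, or $U_t=\cA$ if this set is empty\;
Play $a_t=\CBR^u_{U_t}(p_t)$ and observe $y_t$\;
Eliminate every pair $(a,S)$ with $t\in S$ and $\max_j c_j(a,y_t)>0$\;
}
\caption{Elimination for the Benchmark Classes $\cA_S^{\bc}$}
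\label{alg:elim}
\end{algorithm}

\begin{theorem}\label{thm:ccv}
For any predictions and every $S\in\cS$, an agent running Algorithm~\ref{alg:elim} has $\cA_S^{\bc}\subseteq\bigcap_{t\in S}U_t$ and $\CCV(S)\le|\cA||\cS|$.
\end{theorem}

\begin{proof}
A pair $(a,S)$ with $a\in\cA_S^{\bc}$ is never eliminated. This gives the inclusion. Since the benchmark classes are non-empty, it also shows that on each round $t$ some pair $(a_t,S')$ with $t\in S'$ is alive. If $a_t$ violates a constraint, that pair is eliminated. So at most $|\cA||\cS|$ rounds have a violation, and each contributes at most $1$.
\end{proof}

\section{Perceptron-Based Predictions and Regret Bounds}

The regret bound does not depend on how the candidate sets are chosen.

\begin{theorem}\label{thm:regret}
Suppose every agent constrained best responds, and let $\Lambda=\ln(e|\cA|^2|\cN||\cS|T/\delta)$. The forecaster in Algorithm~\ref{alg:forecast} ensures that, with probability at least $1-\delta$, for every agent, every $S\in\cS$ and every non-empty $\cB\subseteq\bigcap_{t\in S}U_t$,
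\[
\Reg(u,\cB,S)\le2L\sqrt{|\cA|\,|S|\,\Lambda}.
\]
\end{theorem}

The proof uses two deterministic lemmas. The first produces the prediction. Write $z^+$ for the coordinatewise positive part of a vector $z$.

\begin{lemma}\label{lem:perceptron}
Let $g:\cY\to\bR^d$ be any function with $\|g(q)\|_2\le1$ and $\ip{g(q)}{q}\le0$ for all $q$. For an integer $K\ge1$, put
\[
q_0=0,\qquad q_{k+1}=\big(q_k+g(q_k)/\sqrt K\big)^+\qquad(0\le k<K).
\]
Then every $q_k$ lies in $\cY$, and $\frac1K\sum_{k<K}\ip{g(q_k)}{y}\le\sqrt{d/K}$ for every $y\in\cY$.
\end{lemma}

\begin{proof}
Taking the positive part does not increase length, and $\ip{g(q_k)}{q_k}\le0$, so $\|q_{k+1}\|_2^2\le\|q_k\|_2^2+1/K$. By induction, $q_k$ is nonnegative with $\|q_k\|_2^2\le k/K\le1$, and so lies in $\cY$.

Taking the positive part does not decrease any coordinate, so $\sum_{k<K}g(q_k)\le\sqrt K\,q_K$ coordinatewise. Since $y\ge0$, this gives $\sum_{k<K}\ip{g(q_k)}{y}\le\sqrt K\ip{q_K}{y}\le\sqrt{Kd}$.
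\end{proof}

The second lemma turns a bound on wealth into a bound on a sum. Let $\eta(n,\lambda)=\min\{1/2,\sqrt{\lambda/n}\}$.

\begin{lemma}\label{lem:wealth}
Let $\lambda>0$, $r_1,\dots,r_n\in[-1,1]$ and $\eta=\eta(n,\lambda)$. If $\prod_k(1+\eta r_k)\le e^\lambda$, then $\sum_kr_k\le2\sqrt{n\lambda}$.
\end{lemma}

\begin{proof}
If $n\le4\lambda$, then $\sum_kr_k\le n\le2\sqrt{n\lambda}$. Otherwise $\eta=\sqrt{\lambda/n}<1/2$, and $\ln(1+x)\ge x-x^2$ gives $\eta\sum_kr_k\le\lambda+\eta^2n=2\lambda$.
\end{proof}

\subsection{Algorithm for Making Predictions}

A \emph{bet} $i$ consists of an agent, a subsequence $S$, two actions $a,b$, and a guess $n\in[T]$ of how often the agent will play $a$ during $S$. Let $\cI$ be the set of bets, so that $e^\Lambda=e|\cI|/\delta$. The stake of bet $i$ on round $t$, as a function of the prediction $p$, is the vector
\[
z_{t,i}(p)=
\begin{cases}
\eta(n,\Lambda)\,(v_b-v_a)/L&\text{if }t\in S,\ b\in U_t\text{ and }\CBR^u_{U_t}(p)=a,\\
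0&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:size}, $\|z_{t,i}(p)\|_2\le1$. Also $\ip{z_{t,i}(p)}{p}\le0$, because the stake is nonzero only if the agent chooses $a$ at $p$ while $b$ is available. Both properties pass to weighted averages, so Lemma~\ref{lem:perceptron} applies to the function $g_t$ below. The wealths stay positive, since by \eqref{eq:size} each update factor is at least $1/2$.

\begin{algorithm}[H]
Set $K=dT^2$, and give each bet the wealth $W_{0,i}=1$\;
\For{$t=1$ \KwTo $T$}{
Observe $x_t$ and let $g_t=\sum_iW_{t-1,i}\,z_{t,i}\big/\sum_iW_{t-1,i}$\;
Compute the points $q_0,\dots,q_{K-1}$ of Lemma~\ref{lem:perceptron} for $g_t$\;
Predict $p_t=q_k$ for a uniformly random $k\in\{0,\dots,K-1\}$\;
Observe $y_t$ and set $W_{t,i}=W_{t-1,i}\,\big(1+\ip{z_{t,i}(p_t)}{y_t}\big)$ for every $i$\;
}
\caption{Perceptron-Based Prediction}
\label{alg:forecast}
\end{algorithm}

Given the candidate sets, one evaluation of $g_t$ takes $O(d|\cI|)$ arithmetic operations, so a round takes $O(d^2T^3|\cA|^2|\cN||\cS|)$. As with the forecaster of \citet{NRRX23}, the time is polynomial in the dimension and the horizon. It is linear in the number of agents and in the number of subsequences.

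\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The total wealth $W_t=\sum_iW_{t,i}$ satisfies
\[
W_t=W_{t-1}\big(1+\ip{g_t(p_t)}{y_t}\big).
\]
Conditional on the history, $x_t$ and $y_t$, the index $k$ is still uniform. By Lemma~\ref{lem:perceptron}, the last factor therefore has conditional expectation at most $1+\sqrt{d/K}=1+1/T$. Hence $\E[W_T]\le(1+1/T)^T|\cI|\le e|\cI|$. By Markov's inequality, with probability at least $1-\delta$ we have $W_T\le e^\Lambda$, and so $W_{T,i}\le e^\Lambda$ for every bet $i$.

On this event, fix an agent, a subsequence $S$ and a map $\phi:\cA\to\bigcap_{t\in S}U_t$. Let $n_a$ be the number of rounds of $S$ on which the agent plays $a$. If $n_a\ge1$, this agent's bet with parameters $(S,a,\phi(a),n_a)$ has final wealth
\[
\prod_{t\in S:\,a_t=a}\Big(1+\eta(n_a,\Lambda)\,\frac{u(\phi(a),y_t)-u(a,y_t)}{L}\Big)\le e^\Lambda.
\]
Applying Lemma~\ref{lem:wealth} to each such $a$, and then Cauchy--Schwarz with $\sum_an_a=|S|$, gives
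\[
\sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big)\le\sum_{a\in\cA}2L\sqrt{n_a\Lambda}\le2L\sqrt{|\cA|\,|S|\,\Lambda}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:ccv} and~\ref{thm:regret} together give the main theorem.

\begin{corollary}[Main Theorem]\label{cor:main}
Let every agent run Algorithm~\ref{alg:elim} and let the forecaster run Algorithm~\ref{alg:forecast}. Then $\CCV(S)\le|\cA||\cS|$ for every agent and every $S\in\cS$. With probability at least $1-\delta$, for every agent and every $S\in\cS$,
\[
\Reg(u,\cA_S^{\bc},S)\le2L\sqrt{|\cA|\,|S|\,\ln\frac{e|\cA|^2|\cN||\cS|T}{\delta}}.
\]
\end{corollary}

For $\cS=\{[T]\}$ this implies Theorem~1 and Corollaries~2 and~3 of \citet{BLR25a}. For general $\cS$ it implies their Theorem~5 and Corollaries~5 and~6. The regret bound saves a factor of $\sqrt{|\cA|}$ and does not depend on $d$.

\begin{remark}\label{rem:bias}
The proof does not establish decision calibration implicitly. Every prediction has Euclidean length at most $1$. If $y_t=(1,\dots,1)$ on every round, then $\|\sum_t(p_t-y_t)\|_\infty\ge(1-1/\sqrt d)\,T$, which is linear in $T$ for $d\ge2$.
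\end{remark}

\section{Simultaneous Guarantees for the Expectation-Based Benchmark}\label{sec:expectation}

To compete with $\cA_S^{\E[\bc]}$ we use the same forecaster and change only the elimination step of Algorithm~\ref{alg:elim}. Let
\[
M=|\cA||\cN||\cS|^2J,\qquad \tau(n)=4\sqrt{n\ln(Mn/\delta)}\ \text{ for }n\ge1,\qquad\tau(0)=0.
\]

\begin{definition}[Threshold Elimination]
Round $t$ is \emph{charged} to the first alive pair $(a_t,S')$ with $t\in S'$, if there is one, in a fixed order on $\cS$. Each pair $(a,S')$ has an \emph{account} for every $S\in\cS$ and $j\in[J]$. Its entries are the costs $c_j(a,y_t)$ of the rounds $t\in S$ charged to the pair. The pair is eliminated as soon as, for some $n$, one of its accounts holds $n$ entries whose sum exceeds $\tau(n)$.
\end{definition}

There are $M$ accounts over all agents. This is the attribution rule in Algorithm~4 of \citet{BLR25a}, except that they evaluate $\tau$ at the full length of a subsequence. The next proof also applies unchanged to their larger thresholds.

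\begin{proposition}\label{prop:sound}
Under threshold elimination, with probability at least $1-\delta/2$, no agent eliminates a pair $(a,S')$ with $a\in\cA_{S'}^{\E[\bc]}$.
\end{proposition}

\begin{proof}
Fix $n\in[T]$ and any account, say one for constraint $j$ belonging to the pair $(a,S')$. Let $\lambda=4\ln(Mn/\delta)$. Let $\xi_t=1$ if round $t$ supplies one of the account's first $n$ entries and $\E_{y\sim Y_t}[c_j(a,y)]\le0$, and let $\xi_t=0$ otherwise. Since $\xi_t$ is determined before $y_t$ is drawn, each factor of
\[
Z=\prod_{t=1}^T\big(1+\eta(n,\lambda)\,\xi_t\,c_j(a,y_t)\big)
\]
is positive with conditional expectation at most $1$. By Markov's inequality, $\Pr[Z>e^\lambda]\le(\delta/(Mn))^4$. These probabilities sum, over all accounts and all $n$, to at most $2\delta/M^3\le\delta/2$.

Suppose none of these events occurs, and let $a\in\cA_{S'}^{\E[\bc]}$. Every round charged to $(a,S')$ lies in $S'$, so the second condition defining $\xi_t$ holds on all such rounds. If the account reaches $n$ entries, Lemma~\ref{lem:wealth} therefore bounds their sum by $2\sqrt{n\lambda}=\tau(n)$.
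\end{proof}

\begin{theorem}\label{thm:expectation}
Let every agent use threshold elimination, and let the forecaster run Algorithm~\ref{alg:forecast} with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, for every agent and every $S\in\cS$,
\begin{align*}
\Reg(u,\cA_S^{\E[\bc]},S)&\le2L\sqrt{|\cA|\,|S|\,\ln\frac{2e|\cA|^2|\cN||\cS|T}{\delta}},\\
\CCV(S)&\le\min\Big\{|\cA|\sum_{S'\in\cS}\tau(|S'|),\ \sqrt{|\cA||\cS|}\;\tau(|S|)\Big\}+|\cA||\cS|.
\end{align*}
\end{theorem}

\begin{proof}
Work on the events of Proposition~\ref{prop:sound} and Theorem~\ref{thm:regret}. Then $\cA_S^{\E[\bc]}\subseteq\bigcap_{t\in S}U_t$, which gives the regret bound. Since the benchmark classes are non-empty, every round is charged to exactly one pair.

An account that ends with $n\ge1$ entries had sum at most $\tau(n-1)\le\tau(n)$ before its last entry, because its pair was still alive. If $n_{a,S'}$ counts the rounds of $S$ charged to $(a,S')$, it follows that
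\[
\CCV(S)\le\sum_{a\in\cA}\sum_{S'\in\cS}\big(\tau(n_{a,S'})+1\big).
\]
The first term of the minimum comes from $n_{a,S'}\le|S'|$. The second comes from $\sum_{a,S'}n_{a,S'}=|S|$ and Cauchy--Schwarz.
\end{proof}

The regret bound implies the bounds in Corollaries~7--10 of \citet{BLR25a}, and the first term of the minimum gives the bounds in their Theorems~2 and~6. The second term does not involve the lengths of the other subsequences.

\begin{thebibliography}{99}

\bibitem[Bechavod et~al.(2025a)]{BLR25a}
Y.~Bechavod, J.~Lu and A.~Roth. Online omniprediction with long-term constraints. arXiv:2509.11357, 2025.

\bibitem[Bechavod et~al.(2025b)]{BLR25b}
Y.~Bechavod, J.~Lu and A.~Roth. Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266, 2025.

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research} 8, 2007.

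\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.

\bibitem[Chernov and Vovk(2010)]{CV10}
A.~Chernov and V.~Vovk. Prediction with advice of unknown number of experts. arXiv:1006.0475, 2010.

\bibitem[Farina and Perdomo(2026)]{FP26}
G.~Farina and J.~C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem[Gopalan et~al.(2022)]{GKRSW22}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

\bibitem[Kleinberg et~al.(2023)]{KLST23}
R.~Kleinberg, R.~Paes Leme, J.~Schneider and Y.~Teng. U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

\bibitem[Mannor et~al.(2009)]{MTY09}
S.~Mannor, J.~N. Tsitsiklis and J.~Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research} 10, 2009.

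\bibitem[Noarov et~al.(2023)]{NRRX23}
G.~Noarov, R.~Ramalingam, A.~Roth and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

\bibitem[Novikoff(1962)]{Nov62}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Okoroafor(2026)]{Oko26}
P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

\bibitem[Rivkin et~al.(2026)]{RDKOST26}
J.~Rivkin, R.~N. Deo-Campo Vuong, R.~Kleinberg, C.~Onyeze, E.~Sinanaj and \'E.~Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.

\bibitem[Roth and Shi(2024)]{RS24}
A.~Roth and M.~Shi. Forecasting for swap regret for all downstream agents. In \emph{EC}, 2024.

\bibitem[Tammelin et~al.(2015)]{TBJB15}
O.~Tammelin, N.~Burch, M.~Johanson and M.~Bowling. Solving heads-up limit Texas hold'em. In \emph{IJCAI}, 2015.

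\bibitem[Vovk and Shafer(2005)]{VS05}
V.~Vovk and G.~Shafer. Good randomized sequential probability forecasting is always possible. \emph{Journal of the Royal Statistical Society, Series B} 67(5):747--763, 2005.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Affine Utilities and Decision Calibration}\label{app:affine}

\citet{BLR25a} remark that utilities may be affine, and they prove decision calibration as an intermediate step. Nothing above depends on either point. Both follow by betting on $y-p$ and replacing Lemma~\ref{lem:perceptron} with the gradient descent calculation of \citet{Zin03}. This is the online learning solver for expected variational inequalities mentioned by \citet{FP26}.

\begin{lemma}\label{lem:clip}
Let $g:\cY\to\bR^d$ satisfy $\|g(q)\|_2\le1$, and let $K=dT^2$. Put $q_0=0$, and obtain $q_{k+1}$ by clipping each coordinate of $q_k+g(q_k)/T$ to $[0,1]$. Then $\frac1K\sum_{k<K}\ip{g(q_k)}{y-q_k}\le1/T$ for every $y\in\cY$.
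\end{lemma}

\begin{proof}
Clipping does not increase the distance to $y$, so
\[
\|q_{k+1}-y\|_2^2\le\|q_k-y\|_2^2-\tfrac2T\ip{g(q_k)}{y-q_k}+\tfrac1{T^2}.
\]
Summing gives $\frac2T\sum_{k<K}\ip{g(q_k)}{y-q_k}\le d+K/T^2=2K/T^2$.
\end{proof}

A \emph{test} is a vector $w$ with $\|w\|_1\le1$, together with a condition on the history, $x_t$ and the prediction. Given $m$ tests, let $\Lambda'=\ln(emT/\delta)$ and create a bet for each test and each $n\in[T]$. Its stake is $\eta(n,\Lambda')\,w$ when the condition holds and $0$ otherwise. Run Algorithm~\ref{alg:forecast} with the points of Lemma~\ref{lem:clip}, and with $y_t-p_t$ in place of $y_t$ in the update.

As before, $\E[W_T]\le emT$, so with probability at least $1-\delta$ every bet ends with wealth at most $e^{\Lambda'}$. Let $R$ be the set of rounds on which a test's condition holds. Lemma~\ref{lem:wealth}, applied to the bet with $n=|R|$ when $R$ is non-empty, gives
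\begin{equation}\label{eq:test}
\sum_{t\in R}\ip{w}{y_t-p_t}\le2\sqrt{|R|\,\Lambda'}\qquad\text{for every test.}
\end{equation}

\paragraph{Affine Utilities}
Let $u(a,\cdot)$ be affine and $L$-Lipschitz with gradient $v_a$, so that $\|v_a\|_1\le L$. Use the tests $w=(v_b-v_a)/(2L)$ with the condition that $t\in S$, $b\in U_t$ and $\CBR^u_{U_t}(p_t)=a$. On such rounds $u(b,p_t)\le u(a,p_t)$, so $u(b,y_t)-u(a,y_t)\le2L\ip{w}{y_t-p_t}$. Summing \eqref{eq:test} over $a$, with $b=\phi(a)$, gives the bound of Theorem~\ref{thm:regret} with $4L$ in place of $2L$.

\paragraph{Decision Calibration}
Use the $2d$ signed basis vectors as tests, with the condition that $t\in S$ and $\CBR^u_{U_t}(p_t)=a$. Then \eqref{eq:test} gives
\[
\Big\|\sum_{t\in S:\,a_t=a}(p_t-y_t)\Big\|_\infty\le2\sqrt{n_a\Lambda'}
\]
for every agent, subsequence and action. This implies the bias bounds in Theorems~4, 8, 10 and~12 of \citet{BLR25a}. The two families of tests can be used together, with $m=|\cN||\cS||\cA|(|\cA|+2d)$.

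\end{document}
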